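# An Exponential Temperature Barrier for Tamed Linear Q-Learning, with a Matching Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear $Q$-learning with the tamed Gibbs behavior policy converges to a ball once the inverse temperature constant $\kappa_0$ is large enough. However, existing theorems do not determine how large $\kappa_0$ must be or how small the ball can be. We show that both are exponential in the feature dimension $d$ in the worst case, and we identify the base.

In particular, we construct deterministic MDPs with integer features of norm at most $L$ on which the iterates diverge almost surely unless $\kappa_0=\Omega(((1+\gamma)L-1)^{d-1})$. No choice of $\kappa_0$ gives a ball of smaller order. These MDPs have polynomial size and are polynomially conditioned under the uniform policy. Conversely, for small exploration rates, a constant $\kappa_0$ and a radius of order $d((1+\gamma)L)^{d-1}$ suffice, whatever the transition kernel. Both bounds also cover sparsemax and Gaussian-perturbed greedy selection. These rules therefore stabilize linear $Q$-learning, as Liu, Xie, and Zhang conjectured, but they face the same barrier.

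## 1. Introduction

$Q$-learning with linear function approximation can diverge under a fixed behavior policy (Baird, 1995). Meyn (2024) restores stability with the tamed Gibbs policy, an $\epsilon$-softmax policy with inverse temperature $\kappa_0/\max(1,\|w\|)$, where $w$ is the current weight. Liu et al. (2025) add a rate for the second moment. Liu et al. (2026) extend the Robbins-Siegmund theorem and obtain almost sure rates, concentration bounds, and $L^p$ rates for the distance to a ball. They also recommend scale-invariant Lipschitz continuity as a design principle for behavior policies.

All of these guarantees require $\kappa_0$ to exceed a threshold, and all of them locate the weights only up to a radius. Their strength depends on these two numbers. One might hope that both are polynomial on small, well-conditioned problems, or that a better replacement for softmax would make them so. We rule this out and determine their worst-case size.

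1. **Lower bound (Theorem 3).** With integer features of norm at most $L$, the threshold and the radius can be of order at least $((1+\gamma)L-1)^{d-1}$. Below the threshold, the algorithm itself diverges almost surely. For $\gamma=0.9$, the features $0,e_k,2e_k$ already force $\kappa_0=\Omega(1.8^d)$. The barrier extends to every exploring Lipschitz policy that is uniform at ties (Corollary 4).
2. **Upper bound (Theorem 5).** We give a threshold and a radius that do not depend on the transition kernel or the number of states, and do not grow as $\epsilon\to0$. For $L\ge d$ and $\epsilon\le(1-\gamma)/(18d)$, they match the lower bound within a factor $\mathcal O(d)$.

The closest work to the first contribution is Mehta and Meyn (2026). They show instability under policies that ignore $w$, and multiple equilibria under the tamed Gibbs policy. We know of no earlier quantitative lower bound on $\kappa_0$.

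As for the second, the drift estimates of Meyn (2024) and Liu et al. (2025), on which Liu et al. (2026) rely, use the smallest eigenvalue of the stationary feature covariance. For fixed features, this eigenvalue can be arbitrarily small. We avoid it by using a Lyapunov norm built from the features alone.

## 2. Background

Consider a finite MDP with actions $\{1,\dots,m\}$, kernel $P$, rewards $|r(s,a)|\le1$, and discount factor $\gamma\in(0,1)$. The features $x(s,a)\in\mathbb R^d$ satisfy $\|x(s,a)\|\le L$. Write $q_w(s,a)\doteq x(s,a)^\top w$ and $x_t\doteq x(S_t,A_t)$. Linear $Q$-learning draws $A_t\sim\mu_{w_t}(\cdot|S_t)$ and sets

$$
w_{t+1}=w_t+\alpha_t\delta_tx_t,\qquad \delta_t\doteq r(S_t,A_t)+\gamma\max_a q_{w_t}(S_{t+1},a)-x_t^\top w_t .
$$

A *tamed policy* with link $F$, exploration rate $\epsilon>0$, and constant $\kappa_0>0$ is

$$
\mu_w(a|s)\doteq\frac\epsilon m+(1-\epsilon)\pi_w(a|s),\qquad \pi_w(\cdot|s)\doteq F\big(\kappa_wq_w(s,\cdot)\big),\qquad \kappa_w\doteq\frac{\kappa_0}{\max(1,\|w\|)} .
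$$

The following assumptions are in force throughout.

**Assumption 2.1.** The uniform policy induces an irreducible and aperiodic chain on the states, and the features span $\mathbb R^d$.

**Assumption 2.2.** The learning rates are deterministic, positive, and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Assumption 2.3.** The link $F$ is a Lipschitz map from $\mathbb R^m$ to the probability simplex, and

- (F1) for some $c_F>0$ and all $q$, we have $\sum_aF_a(q)q_a\ge\max_aq_a-c_F$;
- (F2) $F(0)$ is uniform, and on $\theta>0$ the function $F_1(\theta,0,\dots,0)$ is nondecreasing and exceeds $1/m$.

This includes the linear $Q$-learning setting of Liu et al. (2026), with both of their learning rate schedules. Softmax gives the tamed Gibbs policy and has $c_F=\ln m$. Sparsemax (Martins and Astudillo, 2016) maximizes $\pi^\top q-\|\pi\|^2/2$, so it has $c_F=1/2$. Greedy selection after adding independent standard Gaussians has $c_F=\sqrt{2\ln m}$, which bounds the expected largest perturbation.

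**Notations.** The norm $\|\cdot\|$ is Euclidean, $e_k$ is the $k$-th unit vector, and $w(k)$ is the $k$-th coordinate of $w$. The $\sigma$-field $\mathcal F_t$ contains the history up to $S_t$, including $w_t$ but not $A_t$. Constants hidden in $\mathcal O(\alpha_t)$ are deterministic and may depend on everything except $t$.

The update gives

$$
\|w_{t+1}-w_t\|\le\alpha_tL(1+2L\|w_t\|). \tag{1}
$$

Between two points $w,w'$, the map $w\mapsto w/\max(1,\|w\|)$ changes by at most $2\|w-w'\|/\max(1,\|w\|,\|w'\|)$. Hence every tamed policy satisfies, for some $\ell$,

$$
\inf_{w,s,a}\mu_w(a|s)>0,\qquad |\mu_w(a|s)-\mu_{w'}(a|s)|\le\frac{\ell\,\|w-w'\|}{1+\|w\|+\|w'\|}. \tag{Lip}
$$

These are the exploration and continuity requirements recommended by Liu et al. (2026), written at the level of the policy. Let $\nu_w$ be the stationary state-action distribution of $\mu_w$, and let $\nu_w(G)$ be the mean of a function $G$ under it.

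**Lemma 1.** *Under (Lip), $\nu_{\min}\doteq\inf_{w,s,a}\nu_w(s,a)>0$. For every function $G$, the series $\sum_t\alpha_t\big(G(S_t,A_t)-\nu_{w_t}(G)\big)$ converges a.s. In particular, $\sum_t\alpha_t\mathbb 1\{(S_t,A_t)=(s,a)\}=\infty$ a.s. for every $(s,a)$.*

This is the standard Poisson equation argument (Benveniste et al., 1990). Appendix A gives the proof.

## 3. A Robbins-Siegmund Lemma for Maxima

The theorem of Robbins and Siegmund (1971) controls one sequence with a drift inequality at every step. Both of our Lyapunov functions are maxima of several sequences, each with a known drift only while it is nearly the largest. The next pathwise lemma handles this by a last-crossing argument of a familiar kind (cf. Kushner and Yin, 2003).

**Lemma 2.** *Let $\{z_t^j\}$ be finitely many real sequences and let $z_t\doteq\max_jz_t^j$. Fix $z_*\in\mathbb R$ and $\Delta>0$. Say that $j$ leads at time $t$ if $z_t^j>z_*$ and $z_t^j\ge z_t-\Delta$. Suppose that for each $j$,*

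- *(A1) $\limsup_t(z_{t+1}^j-z_t^j)\le0$;*
- *(A2) there are $y_t^j\ge0$ and a convergent series $\sum_t\xi_t^j$ such that $z_{t+1}^j\le z_t^j+\xi_t^j-y_t^j$ at all large $t$ at which $j$ leads.*

*Then $\sup_tz_t<\infty$. If also $\sum_ty_t^j=\infty$ for every $j$, then $\limsup_tz_t\le z_*$.*

**Proof.** Fix $\iota\in(0,\Delta)$. Using (A1) for the first step and (A2) for the others, there is $t(\iota)$ such that

$$
t(\iota)\le s<T\ \text{ and $j$ leads at every $t$ with }s<t<T\quad\Longrightarrow\quad z_T^j\le z_s^j+\iota. \tag{2}
$$

Let $t_1\ge t(\iota)$ and $\bar z\doteq\max(z_{t_1},z_*)$. Suppose there is a first $T>t_1$ with $z_T>\bar z+\iota$. Choose $j$ with $z_T^j=z_T$, and let $s$ be the last time in $[t_1,T)$ with $z_s^j\le\bar z$. Then $j$ leads strictly between $s$ and $T$, contradicting (2). Thus $\sup_{t\ge t_1}z_t\le\bar z+\iota$. Since $\iota$ and $t_1\ge t(\iota)$ are arbitrary, $\max(z_t,z_*)$ has a finite limit $z_\infty$.

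Suppose $z_\infty>z_*$. Take $3\iota<\min(\Delta,z_\infty-z_*)$, and take $t_1\ge t(\iota)$ from which on $|z_t-z_\infty|<\iota$. Let $j$ attain the maximum infinitely often. For $t\ge t_1$, it leads whenever $z_t^j>z_\infty-2\iota$.

If this inequality fails at some time from $t_1$ on, choose a later $T$ with $z_T^j=z_T$ and let $s$ be the last failure before $T$. Then (2) gives $z_T\le z_\infty-\iota$, which is false. So $j$ leads at all $t\ge t_1$, and summing (A2) gives $\sum_ty_t^j<\infty$. ∎

## 4. An Exponential Lower Bound

Some normalization is needed, because shrinking all features makes any fixed tamed policy nearly uniform. We use integer features of norm at most $L$.

Fix integers $K>1/\gamma$ and $m>K^2/g$, where $g\doteq\gamma K-1$. Let $\phi(\theta)\doteq F_1(K\theta,0,\dots,0)$. Since $\phi(0)=1/m$, we can fix $\theta_1>0$ with

$$
g_1\doteq g-K^2\phi(\theta_1)>0,\qquad\text{and we set}\qquad \tau\doteq\tfrac14\big(\phi(\theta_1/3)-1/m\big)>0 .
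$$

Below, $c$ and $C$ denote positive constants that depend only on $(\gamma,K,m,F)$.

**Example 1 (Divergence under a Tamed Policy).** Take integers $d\ge2$, $L\ge K$, and $0\le M\le L-1$, and put $\beta\doteq\gamma L+M$. Let $n$ be the least integer with

$$
n\ge14L^2/g_1,\qquad e^{-2n\tau^2}\le1/(6dL^2). \tag{3}
$$

The MDP has a hub and three kinds of blocks.

- A *trial* is a path of three states $\mathsf I\to\mathsf D\to\mathsf Z$.
- A *test* consists of $n$ consecutive trials. The state records how often action 1 has been taken at the $\mathsf D$ states of this test. The test is *passed* if the final count is at most $n(1/m+\tau)$.
- *Relay $k$*, for $2\le k\le d$, is a path $\mathsf P_k\to\mathsf Q_k\to\mathsf Z$.

At the hub, action 1 stays put. Every other action starts the route

$$
\text{test }2,\ \text{relay }2,\ \text{test }3,\ \text{relay }3,\ \dots,\ \text{test }d,\ \text{relay }d,\ \text{hub}.
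$$

A failed test returns directly to the hub. Each position on the route, with each attainable count, is a separate state. The table gives the features, the rewards, and the resulting updates when $w\ge0$ coordinatewise.

| State and action | Feature | Reward | $\delta_tx_t$ |
|---|---|---|---|
| $\mathsf I$, any action | $e_1$ | $1$ | $(1+gw(1))\,e_1$ |
| $\mathsf D$, action 1 | $Ke_1$ | $0$ | $-K^2w(1)\,e_1$ |
| $\mathsf P_k$, any action | $e_k-Me_{k-1}$ | $0$ | $(\beta w(k-1)-w(k))(e_k-Me_{k-1})$ |
| $\mathsf Q_k$, any action | $Le_{k-1}$ | $0$ | $-L^2w(k-1)\,e_{k-1}$ |
| all others | $0$ | $0$ | $0$ |

**Theorem 3 (Lower Bound).** *The MDP of Example 1 is deterministic, satisfies Assumption 2.1, and has integer features of norm at most $L$.*

*(a) It has at most $Cdn^2$ states, where $n\le C(L^2+\ln d)$. Under the uniform policy, the stationary matrix $\mathbb E[xx^\top]$ lies between $I/(36dn)$ and $L^2I$.*

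*For every $\epsilon\in(0,1/2]$, $w_0\ge0$, and $\alpha_0\le1/(4L^2)$, the following hold almost surely.*

*(b) If $\kappa_0\le c\beta^{d-1}$, then $\liminf_t\,\ln\|w_t\|\big/\sum_{i<t}\alpha_i>0$. In particular, $\|w_t\|\to\infty$.*

*(c) For every $\kappa_0>0$, both $\liminf_t\|w_t\|$ and $\liminf_t\max_{s,a}q_{w_t}(s,a)$ are at least $c\beta^{d-1}$.*

Taking $M=L-1$ gives $\beta=(1+\gamma)L-1$. Taking $\gamma=0.9$, $K=L=2$, $m=6$, and $M=0$ gives $\beta=1.8$ with features $0,e_k,2e_k$. That instance has $\mathcal O(d\ln^2d)$ states, condition number $\mathcal O(d\ln d)$, and true action values in $[0,10]$.

Part (c) excludes convergence to a smaller ball in each of the three modes studied by Liu et al. (2026). The restriction on $\alpha_0$ does not affect this. An agent started at the hub stays there with positive probability until $\alpha_t\le1/(4L^2)$, and its weights do not move in the meantime.

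**Proof idea.** The first weight grows as long as action 1 is rare at the $\mathsf D$ states. To stop it, the policy needs $\kappa_0w(1)/\|w\|>\theta_1$. But relay $k$ drives $w(k)$ toward $\beta w(k-1)$, so $\|w\|$ becomes about $\beta^{d-1}w(1)$. The normalization by $\|w\|$ then hides the unstable coordinate from the policy.

Each relay also damps its input, so it must be visited much less often than the previous one. The tests arrange this. The uniform policy passes nearly every test, which gives the conditioning in (a). The learner acquires a small preference for action 1 and then fails nearly every test. The full proof is in Appendix B.

The barrier is not specific to policies defined by a link.

**Corollary 4.** *For the same $\gamma,K,m,d,L,M$, there is an MDP with the features of Example 1 and the following property. Let $\mu_w$ be any policy that is uniform at states where all entries of $q_w(s,\cdot)$ coincide. If it satisfies (Lip) with $\ell\le c\beta^{d-1}$, then $\|w_t\|\to\infty$ a.s. whenever $w_0\ge0$ and $\alpha_0\le1/(4L^2)$. Here $c$ depends only on $(\gamma,K,m)$.*

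## 5. A Matching Upper Bound

The upper bound applies to arbitrary real features. Let $\mathcal X$ consist of $0$ and all feature vectors, and let $\mathcal D\doteq\{x-x':x,x'\in\mathcal X\}$. Let $D_X$ be the smallest nonzero value of $|\det(\zeta_1,\dots,\zeta_d)|$ with $\zeta_i\in\mathcal D$. For integer features, $D_X\ge1$.

**Theorem 5 (Upper Bound).** *For $\eta\in(0,1/2]$, define*

$$
B\doteq\frac{8}{\eta\gamma(1-\gamma)D_X}\left(\frac{(1+\gamma)L}{(1-\eta)^2}\right)^{d-1}.
$$

*If $0<\epsilon\le\eta(1-\gamma)/9$ and $\kappa_0\ge c_F\max(1,B)$, then $\limsup_t\|w_t\|\le B$ a.s. for every $w_0$.*

For the sparsemax and Gaussian links, this proves the stability conjectured in Section 6 of Liu et al. (2026).

To compare the two bounds, fix $\gamma,K,m,F$ as in Section 4. Consider all MDPs with integer features in dimension $d$ of norm at most $L$, together with all initial weights and learning rates. Let $\kappa_*$ be the infimum of the numbers $\kappa_1$ such that every $\kappa_0>\kappa_1$ gives almost surely bounded iterates throughout this class. For a given $\kappa_0$, let $B_*$ be the least almost sure bound on $\limsup_t\|w_t\|$ valid throughout the class.

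**Corollary 6.** *Let $d\ge2$, let $L\ge K$ be an integer, and let $0<\epsilon\le(1-\gamma)/(18d)$. Then*

$$
c\big((1+\gamma)L-1\big)^{d-1}\ \le\ \kappa_*\ \le\ Cd\big((1+\gamma)L\big)^{d-1}.
$$

*The same bounds hold for $B_*$ whenever $\kappa_0$ is at least the right side. For $L\ge d$, the two sides differ by a factor $\mathcal O(d)$.*

**Proof.** Apply Theorem 3 with $M=L-1$ and Theorem 5 with $\eta=1/(2d)$, noting that $(1-\frac1{2d})^{-2(d-1)}\le e$. For $L\ge d$, use $(1-1/d)^{d-1}\ge1/e$. ∎

| | Sufficient $\kappa_0$ and radius | Lower bound on $\kappa_0$ and radius |
|---|---|---|
| Meyn (2024); Liu et al. (2025, 2026) | depend on the transition kernel | none |
| This work, integer features | $\mathcal O(d((1+\gamma)L)^{d-1})$ | $\Omega(((1+\gamma)L-1)^{d-1})$ |

*Table 1: Constants for tamed linear $Q$-learning, in the regime of Corollary 6.*

**Proof idea of Theorem 5.** We use a norm that is the largest of suitably scaled distances from $w$ to subspaces spanned by vectors of $\mathcal D$. Suppose a subspace $U$ nearly attains this maximum. Updates along features in $U$ leave the distance to $U$ unchanged. For every other feature, the component of $w$ orthogonal to $U$ dominates the predicted value. These updates reduce the distance, up to a telescoping term. Lemma 7 constructs that term and gives the base $(1+\gamma)L$. The full proof is in Appendix C.

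**Remark (The Role of Taming).** Appendix C uses continuity of the policy only to verify $\sum_ty_t^j=\infty$. Its other steps also hold when $\pi_w$ is greedy. The first conclusion of Lemma 2 then shows that $\epsilon$-greedy iterates are bounded on Example 1 for $\epsilon\le(1-\gamma)/18$. For these $\epsilon$, the divergence in Theorem 3 is caused by replacing the hard maximum with its tamed approximation.

## 6. Related Work

**Counterexamples.** The transition from a feature to a larger multiple of it goes back to Tsitsiklis and Van Roy (1996). Example 1 uses it both to create an unstable coordinate and to inflate the norm in the temperature. Gopalan and Thoppe (2022) and Mehta and Meyn (2026) show that near-greedy training can reach poor or multiple equilibria. Lee and Lim (2026) study the stability of the mean dynamics through switching systems. These works address different questions from the size of the taming threshold.

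**Bounded regions.** Gordon (2001) and Zhang et al. (2023) establish convergence of variants of linear SARSA to a region. The elementary inequality (13) below is the usual on-policy estimate (Tsitsiklis and Van Roy, 1997). Meyn (2024) observed that near-greedy behavior makes such estimates available to $Q$-learning.

**Projections and perceptrons.** The idea of bounding an iteration through the subspaces determined by finitely many update directions comes from two classical lines of work. One is the perceptron boundedness theorem (Block and Levin, 1970; quantified by Amaldi and Hauser, 2005). The other concerns products of affine projections (Aharoni et al., 1984; Meshulam, 1996; Bauschke and Tung, 2025), which covers the case $\gamma=0$ qualitatively. Our upper bound must also handle bootstrapping, exploration, and a policy error proportional to $\|w\|$, while retaining the correct base.

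## 7. Conclusion

The convergence of tamed linear $Q$-learning to a ball cannot be strengthened to a guarantee with polynomial constants. For integer features, $L\ge d$, and small $\epsilon$, the worst-case threshold and radius are both $((1+\gamma)L)^{d-1}$, up to a factor $\mathcal O(d)$.

We have not removed that factor. For $\epsilon$ fixed independently of $d$, the base of the upper bound is larger by a factor $1+\mathcal O(\epsilon/(1-\gamma))$. The lower bound needs a number of actions that depends on $\gamma$. It is also asymptotic, and the growth exponent in Theorem 3(b) can be very small.

## Appendix A. Proof of Section 2

We will use the following fact twice.

**(T)** If $u_t,u_t'$ are bounded and $u_t'-u_{t+1}=\mathcal O(\alpha_t)$, then $\sum_t\alpha_t(u_t'-u_t)$ converges.

Indeed, $\sum_t\alpha_t(u_{t+1}-u_t)$ converges by Dirichlet's test, and the remaining terms are $\mathcal O(\alpha_t^2)$.

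**Proof of Lemma 1.** The policies with all entries at least $\inf\mu_w(a|s)$ form a compact convex set, and each induces an irreducible chain. Their stationary distributions are positive and continuous in the policy, so $\nu_{\min}>0$.

For such a policy $\mu$, let $\bar G_\mu$ be the stationary mean of $G$. Fix a state $s_0$. The pair $(\varphi_\mu,\bar G_\mu)$ is the unique solution of

$$
\varphi_\mu(s)+\bar G_\mu=\sum_a\mu(a|s)\Big(G(s,a)+\sum_{s'}P(s'|s,a)\varphi_\mu(s')\Big),\qquad\varphi_\mu(s_0)=0 .
$$

By Cramer's rule, $\varphi_\mu$ is bounded and Lipschitz on this set. Write $\varphi_t\doteq\varphi_{\mu_{w_t}}$. By (1) and (Lip), $\varphi_{t+1}-\varphi_t=\mathcal O(\alpha_t)$. The variables

$$
G(S_t,A_t)-\nu_{w_t}(G)+\varphi_t(S_{t+1})-\varphi_t(S_t)
$$

are bounded martingale differences, so their $\alpha_t$-weighted series converges a.s. By (T), so does $\sum_t\alpha_t(\varphi_t(S_{t+1})-\varphi_t(S_t))$. Subtracting proves the convergence claim. Taking $G$ to be an indicator proves the last claim. ∎

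## Appendix B. Proof of Section 4

### B.1 Proof of Theorem 3(a)

Every state is reachable from the hub and leads back to it, and the hub has a self-loop. The features span $\mathbb R^d$. Their norms are at most $L$, since $K\le L$ and $1+M^2\le L^2$. The size bounds follow from (3).

A cycle from the hub to itself has at most $1+(d-1)(3n+3)\le6dn$ steps. Under the uniform policy, Hoeffding's inequality and (3) show that a test fails with probability at most $1/(6dL^2)$. A cycle therefore visits every relay with probability at least $\frac12\cdot\frac56>\frac13$.

So the set of $\mathsf I$ states, each $\mathsf P_k$, and each $\mathsf Q_k$ have stationary mass at least $1/(18dn)$. For every $w$,

$$
\mathbb E[(x^\top w)^2]\ge\frac1{18dn}\Big(w(1)^2+\sum_{k=2}^d\big[(w(k)-Mw(k-1))^2+L^2w(k-1)^2\big]\Big)\ge\frac{\|w\|^2}{36dn}.
$$

The upper bound follows from $\|x\|\le L$. ∎

### B.2 Proof of Theorem 3(b) and (c)

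**One-step bounds.** Since $M\beta\le2L^2$, the table in Example 1 gives by induction

$$
w_{t+1}(k)\ge(1-2L^2\alpha_t)\,w_t(k)\ge0\qquad\text{for all }k. \tag{4}
$$

By Lemma 1, every state is visited infinitely often. After successive visits to $\mathsf I,\mathsf P_2,\dots,\mathsf P_d$, all coordinates are positive, and they remain so by (4). We work from that time onward.

Let $\lambda\doteq1+1/d$ and define

$$
\begin{aligned}
G_1&\doteq g\mathbb 1_{\mathsf I}-K^2\mathbb 1_{(\mathsf D,1)}-2L^2\mathbb 1_{\mathsf P_2}-L^2\mathbb 1_{\mathsf Q_2},\\
G_k&\doteq d^{-1}\mathbb 1_{\mathsf P_k}-2L^2\mathbb 1_{\mathsf P_{k+1}}-L^2\mathbb 1_{\mathsf Q_{k+1}}\qquad(2\le k\le d),
\end{aligned}
$$

where terms with index $d+1$ are zero. The table and the inequality $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$ give

$$
\ln w_{t+1}(k)-\ln w_t(k)\ge\alpha_tG_k(S_t,A_t)-\mathcal O(\alpha_t^2). \tag{5}
$$

This always holds for $k=1$. For $k\ge2$, it holds whenever $\beta w_t(k-1)\ge\lambda w_t(k)$.

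**Stationary means.** Fix $w\ge0$ and let $\theta(w)\doteq\kappa_ww(1)$. At every $\mathsf D$ state, action 1 has probability $p=\epsilon/m+(1-\epsilon)\phi(\theta(w))$. Let $\chi$ be the probability of passing a test under $\mu_w$.

Let $f_1$ be the stationary mass of the $\mathsf I$ states. For $k\ge2$, let $f_k$ be the mass of $\mathsf P_k$, which is also that of $\mathsf Q_k$, and set $f_{d+1}\doteq0$. The pairs $(\mathsf D,1)$ have mass $pf_1$. Each relay follows its own test, so

$$
\sum_{k\ge2}f_k\le f_1/n,\qquad f_{k+1}\le\chi f_k\quad(k\ge2).
$$

If $\theta(w)\le\theta_1$, then $p\le\phi(\theta_1)$. If $\theta(w)\ge\theta_1/3$, then $p\ge1/m+2\tau$, and Hoeffding's inequality gives $\chi\le1/(6dL^2)$. Therefore

$$
\theta(w)\le\theta_1\ \Longrightarrow\ \nu_w(G_1)\ge f_1\big(g_1-3L^2/n\big)\ge g_1\nu_{\min}/2, \tag{6}
$$

$$
\theta(w)\ge\theta_1/3\ \Longrightarrow\ \nu_w(G_k)\ge f_k\big(1/d-3L^2\chi\big)\ge\nu_{\min}/(2d)\quad(k\ge2). \tag{7}
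$$

If $\kappa_0\le\theta_1$, then $\theta(w_t)\le\theta_1$ always. Summing (5) and using (6) and Lemma 1 gives $\liminf_t\ln w_t(1)/\sum_{i<t}\alpha_i>0$. Since $w_t(1)$ is the predicted value at an $\mathsf I$ state, both (b) and (c) follow.

From now on, $\kappa_0>\theta_1$. We apply Lemma 2 three times. Each time, $\xi_t$ is a term of a series from Lemma 1 plus $\mathcal O(\alpha_t^2)$, and $y_t$ is a positive constant times $\alpha_t$.

**Step 1: eventually $\theta(w_t)\ge\theta_1/3$.** Let $H(w)\doteq\max\{1,\|(w(2),\dots,w(d))\|\}$ and consider the single sequence

$$
z_t\doteq\ln\max\{H(w_t)/w_t(1),\,1\},\qquad z_*\doteq\ln(\kappa_0/\theta_1)>0 .
$$

Since $\max(H,w(1))\le\max(1,\|w\|)\le2\max(H,w(1))$,

$$
\tfrac12\kappa_0e^{-z_t}\le\theta(w_t)\le\kappa_0e^{-z_t}. \tag{8}
$$

The function $H$ can increase only at a state $\mathsf P_k$, and by at most $2L^2\alpha_t\|w_t\|\le4L^2\alpha_t\max(H(w_t),w_t(1))$. With (4), this gives (A1).

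If $z_t>z_*$, then $H(w_t)>w_t(1)$ and $\theta(w_t)<\theta_1$. By (5),

$$
\ln\frac{H(w_{t+1})}{w_{t+1}(1)}\le z_t+\alpha_t\Big(4L^2\sum_{k\ge2}\mathbb 1_{\mathsf P_k}-G_1\Big)(S_t,A_t)+\mathcal O(\alpha_t^2).
$$

The right side is positive for large $t$, so it also bounds $z_{t+1}$. The function in parentheses has stationary mean at most $f_1(7L^2/n-g_1)\le-g_1\nu_{\min}/2$. This gives (A2). Hence $\limsup_tz_t\le z_*$, and (8) yields $\liminf_t\theta(w_t)\ge\theta_1/2$. So (7) applies at all large times.

**Step 2: divergence.** Let $\kappa_0\le\theta_1e^{-2}\beta^{d-1}$. Put $\rho\doteq\beta/\lambda^2$ and $\omega\doteq\frac14\nu_{\min}\min(g_1,1/d)$, and define

$$
z_t^k\doteq\ln\frac{\rho^{k-1}}{w_t(k)}+\omega\sum_{i<t}\alpha_i\quad(1\le k\le d),\qquad\Delta\doteq\ln\lambda,\qquad z_*\doteq0 .
$$

Condition (A1) follows from (4).

If $k\ge2$ leads, then $z_t^k\ge z_t^{k-1}-\ln\lambda$. This says that $\beta w_t(k-1)\ge\lambda w_t(k)$, so (5) and (7) give (A2).

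If $1$ leads, then $z_t^1\ge z_t^d-\ln\lambda$, so

$$
\frac{w_t(1)}{\|w_t\|}\le\frac{\lambda}{\rho^{d-1}}\le\frac{e^2}{\beta^{d-1}}. \tag{9}
$$

Hence $\theta(w_t)\le\theta_1$, and (5) and (6) give (A2). Lemma 2 yields $\limsup_tz_t^1\le0$, which proves (b).

**Step 3: the radius.** For any $\kappa_0>\theta_1$, use $z_t^k\doteq\ln(\rho^{k-1}/w_t(k))$, with $\Delta\doteq\ln\lambda$ and $z_*\doteq\ln K^2$. Condition (A1) and the indices $k\ge2$ are treated as in Step 2.

If $1$ leads, then $K^2w_t(1)<1$. The reward at $\mathsf I$ then makes (5) valid with $G_1+K^2\mathbb 1_{\mathsf I}$ in place of $G_1$. This function has stationary mean at least $f_1(g-3L^2/n)\ge g\nu_{\min}/2$.

Lemma 2 now gives $\liminf_tw_t(k)\ge\rho^{k-1}/K^2\ge\beta^{k-1}/(e^2K^2)$ for every $k$. Finally, $\|w\|\ge w(d)$, and the predicted value at $\mathsf Q_d$ is $Lw(d-1)\ge\beta w(d-1)/2$. This proves (c). ∎

### B.3 Proof of Corollary 4

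Fix $p_1\in(1/m,g/K^2)$. Set $g_1\doteq g-K^2p_1$ and $n\doteq\lceil14L^2/g_1\rceil$. Modify Example 1 so that each test is passed with probability $1/(6dL^2)$, regardless of its count. Then the conclusion of (7) holds for every $w$.

At the weight $w-w(1)e_1$, all actions tie at every $\mathsf D$ state. By (Lip), action 1 therefore has probability at most $1/m+\ell w(1)/\|w\|$ at these states under $\mu_w$. If $\ell\le(p_1-1/m)e^{-2}\beta^{d-1}$, then (9) makes this probability at most $p_1$, which gives the conclusion of (6). Step 2 now applies unchanged. ∎

## Appendix C. Proof of Section 5

For a subspace $U$, let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $U$ and $U^\perp$. Given $w$, write $u(x)\doteq x^\top\Pi w$ and $v(x)\doteq x^\top\Pi^\perp w$. Auxiliary symbols from Appendix B are reused with new definitions.

### C.1 A Telescoping Inequality

**Lemma 7.** *Suppose that $\tau>0$, that $\|\Pi w\|\le\tau$, and that*

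$$
v(\zeta)^2\ge\tau^2\big((1+\gamma)^2L^2-\|\Pi^\perp\zeta\|^2\big)\qquad\text{for all }\zeta\in\mathcal D\setminus U. \tag{10}
$$

*Set $\psi(x)\doteq0$ for $x\in U$, and otherwise*

$$
\psi(x)\doteq v(x)^2+2v(x)u(x)+\tau^2\big((1-\gamma^2)L^2-\|\Pi^\perp x\|^2\big).
$$

*Then $|v(x)|\ge\gamma\tau L$ for $x\in\mathcal X\setminus U$. Moreover, for all $x,x'\in\mathcal X$,*

$$
0\le\psi(x)\le4v(x)^2,\qquad 2v(x)(\gamma x'-x)^\top w\le\psi(x')-\psi(x).
$$

**Proof.** By homogeneity, take $\tau L=1$. Abbreviate $v=v(x)$ and $u=u(x)$. Put $h\doteq\|\Pi^\perp x\|/L$ and $b\doteq\sqrt{1-h^2}$, so that $|u|\le b\le1$. Primes denote the same quantities for $x'$.

For $x\notin U$, we have $\psi(x)=v^2+2vu+b^2-\gamma^2$. Since $\mathcal X\subset\mathcal D$, (10) gives

$$
v^2\ge b^2+\gamma(2+\gamma)\ge(b+\gamma)^2. \tag{11}
$$

Thus $|v|\ge\gamma$ and $0\le(|v|-b)^2-\gamma^2\le\psi(x)\le(|v|+b)^2\le4v^2$.

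It remains to show that $E\doteq\psi(x')-\psi(x)-2v(\gamma x'-x)^\top w$ is nonnegative. If $x\in U$, then $E=\psi(x')\ge0$. Otherwise,

$$
E=\psi(x')+v^2-b^2+\gamma^2-2\gamma v(v'+u').
$$

If $x'\in U$, this is at least $(|v|-\gamma)^2-b^2\ge0$.

Now let $x,x'\notin U$. Put $J\doteq|v'-v|$ and $G\doteq b^2-(J-b')^2$. Expanding gives $E=\gamma E_1+(1-\gamma)E_2$, where

$$
\begin{aligned}
E_1&\doteq(v'-v)^2+2u'(v'-v)+b'^2-b^2\ \ge\ -G,\\
E_2&\doteq v'^2+2u'v'+b'^2+v^2-b^2\ \ge\ (|v'|-b')^2+\gamma(2+\gamma).
\end{aligned}
$$

It suffices to prove $\gamma G\le(1-\gamma)E_2$, and we may assume $G>0$. Then $x'-x\notin U$, since otherwise $J=0$ and $b=b'$. So (10) gives $J^2\ge(1+\gamma)^2-(h+h')^2$. As $(h,b)$ and $(h',b')$ are unit vectors, $(h+h')^2+(b+b')^2\le4$. Hence

$$
(b+b')^2-J^2\le(1-\gamma)(3+\gamma).
$$

Also, $G>0$ implies $J<b+b'$. Therefore

$$
G=\big((b+b')^2-J^2\big)\Big(1-\frac{2b'}{b+b'+J}\Big)\le(1-\gamma)(3+\gamma)\frac{b}{b+b'}\le\frac{(1-\gamma)(3+\gamma)}{1+b'} .
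$$

There are three cases.

- If $\gamma\le1/2$, then $\gamma G\le\gamma\le2\gamma(1-\gamma)\le(1-\gamma)E_2$.
- If $b'\ge1/2$, then $G\le(1-\gamma)(2+\gamma)$, which suffices.
- If $\gamma>1/2$ and $b'<1/2$, then $\sqrt\gamma\le\gamma+\gamma^2$. So (11) gives $(b'+\sqrt\gamma)^2\le b'^2+\sqrt\gamma+\gamma\le v'^2$. Thus $E_2\ge\gamma(3+\gamma)$, which suffices. ∎

### C.2 The Lyapunov Norm

Put $\lambda\doteq1/(1-\eta)$, $\Lambda\doteq\lambda^2(1+\gamma)L$, and $R\doteq\Lambda^{d-1}/D_X$.

Call a sequence $\zeta_1,\dots,\zeta_k\in\mathcal D$ *admissible* if each height $h_i\doteq\operatorname{dist}(\zeta_i,\operatorname{span}(\zeta_1,\dots,\zeta_{i-1}))$ lies in $(0,\Lambda]$. Its span is a *flat*, and its *weight* is $\Lambda^{-1}\prod_{i\le k}(\Lambda/h_i)$. The empty sequence is allowed and spans $\{0\}$. There are finitely many flats. Let $\rho_U$ be the largest weight of an admissible sequence spanning $U$. Then:

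- (R1) $\rho_U\ge1/\Lambda$.
- (R2) If $\zeta\in\mathcal D$ has distance $h\in(0,\Lambda]$ from $U$, then $V=U+\mathbb R\zeta$ is a flat and $\rho_V\ge\Lambda\rho_U/h$.
- (R3) $\rho_{\mathbb R^d}\le R$, and $\lambda\rho_U<R$ for every proper flat $U$.

The first two are immediate. For (R3), the product of $d$ heights is the absolute value of a nonzero determinant, so it is at least $D_X$. A proper flat can be completed to $\mathbb R^d$ by appending features, and each one multiplies the weight by at least $\Lambda/L>\lambda$.

For proper flats, define

$$
N_U(w)\doteq\frac{\operatorname{dist}(w,U)}{\sqrt{R^2-\rho_U^2}},\qquad N(w)\doteq\max_UN_U(w).
$$

Then $N$ is a norm with $\|w\|\le RN(w)$. Every flat $V$, including $\mathbb R^d$, satisfies $\operatorname{dist}(w,V)^2\le N(w)^2(R^2-\rho_V^2)$.

Choose $\Delta\in(0,\ln2)$ so small that $e^{-2\Delta}(R^2-\rho_U^2)\ge R^2-\lambda^2\rho_U^2$ for all proper flats. Let $c_0\doteq\eta(1-\gamma)$.

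**Lemma 8.** *For each proper flat $U$, there is a function $\Psi(w,x)$ with the following properties. For fixed $x$, it is a quadratic form in $w$ plus a constant multiple of $N(w)^2$. Whenever $w\ne0$ and $N_U(w)\ge e^{-\Delta}N(w)$, all $x,x'\in\mathcal X$ satisfy*

1. *$0\le\Psi(w,x)\le4v(x)^2$;*
2. *$|v(x)|\ge\gamma N(w)/2$ if $x\notin U$;*
3. *$2v(x)(\gamma x'-x)^\top w\le\Psi(w,x')-\Psi(w,x)-2c_0v(x)^2$.*

**Proof.** Let $\sigma\doteq N(w)$. By the choice of $\Delta$,

$$
\operatorname{dist}(w,U)^2\ge\sigma^2(R^2-\lambda^2\rho_U^2). \tag{12}
$$

Since $\|w\|\le R\sigma$, it follows that $\|\Pi w\|\le\lambda\sigma\rho_U$. We apply Lemma 7 to $\tilde w\doteq\Pi^\perp w+\lambda\Pi w$ with $\tau\doteq\lambda^2\sigma\rho_U$. The function $v$ is the same for $w$ and $\tilde w$, and $\|\Pi\tilde w\|\le\tau$.

To check (10), take $\zeta\in\mathcal D\setminus U$ and let $h\doteq\|\Pi^\perp\zeta\|$. If $h>\Lambda$, the right side of (10) is negative. Otherwise, let $V\doteq U+\mathbb R\zeta$. By Pythagoras and (12),

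$$
v(\zeta)^2/h^2=\operatorname{dist}(w,U)^2-\operatorname{dist}(w,V)^2\ge\sigma^2(\rho_V^2-\lambda^2\rho_U^2).
$$

By (R2), $v(\zeta)^2\ge\sigma^2\rho_U^2(\Lambda^2-\lambda^2h^2)\ge\tau^2((1+\gamma)^2L^2-h^2)$, as required.

Let $\psi$ be the function from Lemma 7 for $\tilde w$, and set $\Psi\doteq(1-\eta)\psi+\eta\gamma v^2$. This formula defines $\Psi$ for all $w$ and has the stated form. Claim 1 follows from Lemma 7. So does claim 2, because (R1) gives $\tau L\ge\sigma/(1+\gamma)$.

For claim 3, write $w=(1-\eta)\tilde w+\eta\Pi^\perp w$. Add $1-\eta$ times the last inequality of Lemma 7 to $\eta$ times

$$
2v(x)\big(\gamma v(x')-v(x)\big)\le\gamma v(x')^2-\gamma v(x)^2-2(1-\gamma)v(x)^2. \tag{13}
$$

This completes the proof. ∎

### C.3 Proof of Theorem 5

Let $C_0\doteq8/(\gamma c_0)$, so that $B=C_0R$. We apply Lemma 2, indexed by the proper flats, with the $\Delta$ above and

$$
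z_t^U\doteq\ln W_U(w_t),\qquad W_U\doteq\max\{N_U,\,N/2,\,1\},\qquad z_*\doteq\ln C_0 .
$$

Here $z_t=\ln\max\{N(w_t),1\}$. Each $W_U$ is Lipschitz and comparable to $1+\|w\|$, so (1) gives (A1).

Suppose $U$ leads at time $t$. Write $\sigma\doteq N(w_t)$ and $v_t\doteq x_t^\top\Pi^\perp w_t$. Since $e^{-\Delta}>1/2$ and $C_0>1$, we have $W_U(w_t)=N_U(w_t)\ge e^{-\Delta}\sigma$ and $\sigma>C_0$. Thus Lemma 8 applies.

For large $t$, (1) also gives $W_U(w_{t+1})=N_U(w_{t+1})$. Expanding the squared distance and using $\ln(1+y)\le y$,

$$
2(z_{t+1}^U-z_t^U)\le\frac{2\alpha_tv_t\delta_t}{\operatorname{dist}(w_t,U)^2}+\mathcal O(\alpha_t^2). \tag{14}
$$

**The reward and the temperature.** Let $x'_a\doteq x(S_{t+1},a)$ and $\pi'\doteq\pi_{w_{t+1}}(\cdot|S_{t+1})$. Write

$$
\delta_t=\sum_a\pi'(a)(\gamma x'_a-x_t)^\top w_t+\tilde r_t .
$$

Apply (F1) at $w_{t+1}$ and use (1) to return to $w_t$. Since $\|w_t\|\le R\sigma$ and $\kappa_0\ge c_F\max(1,C_0R)$,

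$$
|\tilde r_t|\le1+\frac{c_F\max(1,\|w_t\|)}{\kappa_0}+\mathcal O(\alpha_t\sigma)\le\frac{2\sigma}{C_0}+\mathcal O(\alpha_t\sigma).
$$

By claim 2 of Lemma 8, either $v_t=0$ or $\sigma\le2|v_t|/\gamma$. In both cases, $2|v_t\tilde r_t|\le c_0v_t^2+\mathcal O(\alpha_t\sigma^2)$. Claim 3 then gives

$$
2v_t\delta_t\le\sum_a\pi'(a)\Psi(w_t,x'_a)-\Psi(w_t,x_t)-c_0v_t^2+\mathcal O(\alpha_t\sigma^2).
$$

**Exploration.** Given $\mathcal F_{t+1}$, the law of $A_{t+1}$ dominates $(1-\epsilon)\pi'$. Also, $\epsilon\le c_0/9$ implies $4\epsilon/(1-\epsilon)\le c_0/2$. By claim 1,

$$
2v_t\delta_t\le\frac{\mathbb E[\Psi(w_t,x_{t+1})\mid\mathcal F_{t+1}]-\Psi(w_t,x_t)}{1-\epsilon}-\frac{c_0}2v_t^2+\mathcal O(\alpha_t\sigma^2). \tag{15}
$$

**Summing the noise.** For all $w$, define

$$
\Gamma(w,x)\doteq\frac{\Psi(w,x)}{(1-\epsilon)(R^2-\rho_U^2)W_U(w)^2}.
$$

By the form of $\Psi$, this function is bounded, and (1) gives $\Gamma(w_{t+1},x)-\Gamma(w_t,x)=\mathcal O(\alpha_t)$ at all times. Combining (14), (15), claim 2, and $\operatorname{dist}(w_t,U)\le R\sigma$, we obtain at all large leading times

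$$
2(z_{t+1}^U-z_t^U)\le\alpha_t\Big(\mathbb E[\Gamma(w_t,x_{t+1})\mid\mathcal F_{t+1}]-\Gamma(w_t,x_t)\Big)+\mathcal O(\alpha_t^2)-\frac{c_0\gamma^2}{8R^2}\alpha_t\mathbb 1\{x_t\notin U\}.
$$

The first term on the right is defined at every $t$. It is the sum of $\alpha_t$ times a bounded martingale difference and $\alpha_t(\Gamma(w_t,x_{t+1})-\Gamma(w_t,x_t))$. Its series therefore converges a.s., by Assumption 2.2 and (T). This proves (A2), with $y_t^U$ a positive multiple of $\alpha_t\mathbb 1\{x_t\notin U\}$.

Some feature lies outside $U$, so Lemma 1 gives $\sum_ty_t^U=\infty$ a.s. Lemma 2 now yields $\limsup_tN(w_t)\le C_0$, and hence $\limsup_t\|w_t\|\le C_0R=B$ a.s. ∎
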